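\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proba}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{When Is the Overhead of Decentralized List Scheduling Bounded?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In decentralized list scheduling, an idle processor takes half of the tasks of a random victim. For $W$ unit tasks on $m$ processors, the expected makespan is known to exceed $W/m$ by $O(\log W)$. We ask whether this overhead really grows with $W$ on a fixed platform, when all tasks start on one processor.

The answer depends on the prime factors of $m$. The expected overhead is bounded in $W$ if $m$ is a power of two, and has order $\log W$ otherwise. If a victim can serve $s$ thieves at once, it is bounded exactly when no prime factor of $m$ exceeds $s+1$. Full cooperation among thieves therefore removes the logarithm for every fixed $m$. On large platforms this happens very late. In the bounded cases the supremum over $W$ is $\exp(m^{1+o(1)})$, and for every $m$ the logarithmic bound is tight, up to absolute constants, until $W$ is doubly exponential in $m$. Finally, we consider independent processing times with a fixed, bounded, nonconstant integer law. For fixed $m$ and without cooperation, the expected overhead for $n$ such tasks has order $\log\log n$ if $m$ is a power of two, and order $\log n$ otherwise.
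\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivations}

A centralized list scheduler \citep{Graham} executes $W$ unit independent tasks on $m$ processors in time $\lceil W/m\rceil$. \citet{TGT} studied what is lost when each processor has its own list and idle processors steal from random victims. For this algorithm, called decentralized list scheduling (DLS), they bound the expected makespan by $W/m+3.24\log_2W+O(1)$. They obtain the constant $2.88$ when all the thieves that address the same victim share its tasks.

They support the term $\log W$ in two ways. The first is a lower bound for $W=2m$, a case in which $\log W$ and $\log m$ cannot be told apart. The second is a set of simulations in which, for fixed $m$, the overhead is very nearly linear in $\log W$. This leaves a basic question. \emph{On a given platform, does the cost of decentralization tend to infinity with the workload?}

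We show that it does on $1023$ or $1025$ processors, and that it does not on $1024$. With cooperating thieves, it does not on any platform. We also determine how large the workload must be for this difference to appear.

\subsection{Related works}

Upper bounds for randomized work stealing were given by \citet{Sanders}, \citet{BL} and \citet{ABP}. The potential method for DLS is due to \citet{ISAAC,TGT}, and \citet{Latency} extended it to communication delays. For independent tasks, all these analyses contain a term that is logarithmic in the workload. We know of no earlier lower bound on the overhead of DLS that grows with $W$ for fixed $m$, and of no upper bound independent of $W$ for $m>2$.

The closest results concern distributed averaging. Dimension exchange balances a divisible load exactly on a hypercube \citep{Cybenko}. \citet{Shi} proved that finitely many pairwise averages can equalize every vector of $m$ numbers if and only if $m$ is a power of two. \citet{Liu} obtained conditions on the prime factors of $m$ for averages over larger groups. Termination under uniformly random pairwise averages was studied by \citet{CDSZ} and \citet{KP}. Our lower bound for platforms with a large prime factor is a quantitative form of the denominator argument used in this literature.

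The constructions of these works do not apply to DLS, because they are free to choose which processors interact and when. In DLS, only an idle processor can start an exchange. It must send a request as soon as it is idle, even if this destroys a balance reached earlier. Cooperating thieves must be idle in the same step, loads are integers, and waiting counts as overhead. We show that exact balancing remains possible, with few requests, under all these constraints.

For random processing times, doubly logarithmic overheads occur in centralized scheduling with tuned chunk sizes \citep{Bast}. The reason is the same as in our Section~\ref{sec:weighted}: a well-balanced round leaves only about the square root of the work. Here, however, the scheduler always steals one half from a random victim.

\subsection{Contributions}

Let $s$ be the number of thieves that a victim can serve in one step. The standard protocol has $s=1$ and the cooperative protocol has $s=m-1$. All lower bounds below assume that the tasks start on one processor.
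\begin{itemize}
\item For unit tasks and fixed $m$, the expected overhead is bounded in $W$ if and only if all prime factors of $m$ are at most $s+1$. Otherwise it has order $\log W$, and no choice of victims can reduce this order.
\item In the bounded cases, the supremum over $W$ of the expected overhead is $\exp(m^{1+o(1)})$. With well-chosen victims in place of random ones, the overhead is $O(\log^2m)$.
\item For unit tasks and all $m$ and $s$, the expected overhead is $\Omega(\min\{\log W,2^{m/240}\})$, with an absolute constant. Thus the bound of \citet{TGT} has the right order up to doubly exponential workloads, in agreement with their simulations.
\item For $n$ weighted tasks in random order, $s=1$ and $m$ a fixed power of two, the dependence on $n$ drops from $\log n$ to $\log\log n$. For independent processing times with a fixed, bounded, nonconstant integer law, this order is exact, and the order is $\log n$ for every other fixed $m$.
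\end{itemize}

\subsection{Content}

Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states the main theorem, relates DLS to averaging and treats platforms with a large prime factor. Section~\ref{sec:smooth} proves the bound independent of $W$, and Section~\ref{sec:lower} proves the lower bound that holds on all platforms. Weighted tasks are the subject of Section~\ref{sec:weighted}.

\section{Model and notations}
\label{sec:model}

\subsection{Platform and distributed list}

There are $m\ge2$ identical processors and time is discrete. The \emph{load} $w_i(t)$ is the number of tasks held by processor $i$ at time $t$. A processor is \emph{idle} if its load is zero and \emph{active} otherwise. The makespan $C_{\max}$ is the first time at which all processors are idle. For unit tasks, each step $t<C_{\max}$ proceeds as follows.
\begin{enumerate}
\item Every idle processor sends a request to a victim drawn uniformly and independently among the other $m-1$ processors. A request to an idle processor fails.
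\item Every active processor executes one task. It serves all the requests that it received if there are at most $s$, and a random set of $s$ of them otherwise.
\item A victim of load $w$ that serves $k$ thieves divides its remaining $w-1$ tasks into $k+1$ shares that differ by at most one. It keeps one share and gives one to each thief. Shares may be empty, and any rule may decide who gets the larger ones.
\end{enumerate}

For weighted tasks we only consider $s=1$. There are $n$ tasks with processing times in $\{1,\dots,P\}$, and $W$ is their sum. Tasks are not preempted, and the load includes the task in progress. A victim of load $w$ gives $\lfloor w/2\rfloor$ of its waiting tasks to the thief. This is the weighted model of \citet{TGT}.

Let $r_t$ be the number of requests in step $t$, let $R_t=\sum_{t'<t}r_{t'}$, and let $R$ be the total number of requests. We write $\F_t$ for the history up to time $t$. Since $mC_{\max}=W+R$, the \emph{overhead} is
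\[
X=C_{\max}-\frac Wm=\frac Rm .
\]
We call $m$ \emph{smooth} if all its prime factors are at most $s+1$. For $s=1$ these are the powers of two. For $s=m-1$, the number $m$ is always smooth.

\subsection{The logarithmic upper bound}

We need the bound of \citet{TGT} for every $s$ and from every state. We recall their argument, without optimizing the constants.

\begin{lemma}\label{lem:upper}
In both models, from any state with $n\ge1$ unfinished tasks, the expected number of further requests is at most $(m-1)P+m(8\ln n+5)$. For unit tasks, $P=1$ and $\E[X]\le8\ln W+6$.
\end{lemma}

\begin{proof}
Take the given state as time $0$ and let $\Phi_t=\sum_iw_i(t)(w_i(t)-1)$. If a processor of load $w$ receives a request, its tasks end up in parts of size at most $(w+1)/2$. Their contribution to $\Phi$ is then at least halved. For an active processor this has probability at least $1-e^{-r_t/m}\ge r_t/(2m)$. Hence $\Phi_te^{R_t/(4m)}$ is a supermartingale, with initial value at most $n^2$.

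Let $\tau$ be the first time at which $\Phi_\tau=0$. Before $\tau$ we have $\Phi_t\ge1$, so the maximal inequality gives
\[
\proba{R_\tau\ge m+4m(2\ln n+z)}\le e^{-z}\qquad(z\ge0).
\]
Thus $\E[R_\tau]\le m(8\ln n+5)$. At time $\tau$ all loads are at most one, so at most $P$ steps remain, each with at most $m-1$ requests.
\end{proof}

\section{Principle of the analysis and main theorem}
\label{sec:main}

For unit tasks, define the \emph{deadline} of processor $i$ by $d_i(t)=t+w_i(t)$. It does not change while the processor works undisturbed. An idle processor has the smallest possible deadline. Up to rounding, a steal replaces the deadlines of the victim and its thieves by their average.

So DLS is an averaging process in which every average involves a smallest coordinate. If all deadlines become equal, no further request is sent, however much work remains. The question is whether this can happen, and how long one has to wait for it.

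\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all $m\ge2$ and $s\ge1$, when $W\ge2$ unit tasks start on one processor.
\begin{itemize}
\item[(i)] If $m$ is not smooth, every execution satisfies
\[
X\ge\frac{\log_2W-\log_2\log_2W}{m}.
\]
\item[(ii)] If $m$ is smooth, then $\E[X]\le\exp(Cm\log_2^3m)$. This bound also holds for every other initial repartition.
\item[(iii)] In all cases, $\E[X]\ge c\min\{\ln W,\,2^{m/240}\}$.
\end{itemize}
In particular, $\sup_W\E[X]$ is finite if and only if $m$ is smooth. It then equals $\exp(m^{1+o(1)})$ as $m\to\infty$, uniformly in $s$.
\end{theorem}

Parts (ii) and (iii) are proved in Sections~\ref{sec:smooth} and~\ref{sec:lower}. Part (i) follows by comparing DLS with exact averaging.

\begin{proof}[Proof of (i)]
Suppose that processor $1$ holds the tasks at time $0$, and let $x(0)=(1,0,\dots,0)$. Whenever a victim serves $k\ge1$ thieves, replace the corresponding $k+1$ coordinates of $x$ by their average.

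We claim that $d_i(t)\ge Wx_i(t)$ for all $i$ and $t$. If the victim has load $w$, the average deadline of its group before the step is $t+w/(k+1)$. After the step, every deadline in the group is at least
\[
t+1+\Bigl\lfloor\frac{w-1}{k+1}\Bigr\rfloor\ge t+\frac w{k+1}.
\]
Deadlines outside these groups do not decrease. The claim follows by induction.

Let $Q$ be the product of the sizes $k+1$ of all groups formed during the execution. Then $Q\le2^R$. Moreover $m$ does not divide $Q$, since all prime factors of $Q$ are at most $s+1$. The final coordinates of $x$ are multiples of $1/Q$ and sum to one. The largest of them cannot equal $1/m$, so it is at least $1/m+1/(mQ)$. All final deadlines equal $C_{\max}$, and therefore
\[
R=mC_{\max}-W\ge W/Q\ge W2^{-R}.
\]
This implies $R\ge\log_2W-\log_2\log_2W$.
\end{proof}

\section{Unit tasks on a smooth platform}
\label{sec:smooth}

We first suppose that we can choose the victims. We show that, from any state, the schedule can be completed with a number of requests independent of $W$. Random thieves then make these choices with a probability independent of $W$.

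\subsection{Flat sets}

A set of processors is \emph{flat} if its loads differ by at most one. It is \emph{empty} if all its members are idle. We use two operations.

An idle processor \emph{passes} if it addresses a processor of load at most one. Such a request moves no task. A flat set that neither gives nor receives tasks stays flat. If it also contains an idle member, it is empty after the step.

Let $B$ be a flat set of size $b$, and take $k\le s$ empty sets of size $b$, disjoint from $B$ and from each other. These sets \emph{raid} $B$ if each of them sends exactly one request to each member of $B$. The idle members of $B$ pass by addressing a raider. \emph{After a raid, the union of the $k+1$ sets is flat.} Indeed, if the loads of $B$ are at most one, the union becomes empty. Otherwise they belong to $\{w,w+1\}$ for some $w\ge1$, and all shares lie between
\[
\Bigl\lfloor\frac{w-1}{k+1}\Bigr\rfloor
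\qquad\text{and}\qquad
\Bigl\lceil\frac{w}{k+1}\Bigr\rceil=\Bigl\lfloor\frac{w-1}{k+1}\Bigr\rfloor+1 .
\]
Simultaneous passes by other processors do not affect this conclusion.

Consider an isolated system of $nb$ processors, divided into $n$ flat \emph{blocks} of size $b$. Let $f(n)\in[0,\infty]$ be the least number with the following property. For every $b$ and every such state, victims can be chosen step by step so that, whatever the roundings, the whole system becomes flat after at most $f(n)\cdot nb$ requests. Thus $f(1)=0$, and $f(m)$ applies to an arbitrary state of the platform by taking $b=1$.

The procedures below may be continued formally after the system has become flat or empty. This can only overestimate their cost.

\subsection{Merging blocks}

The first lemma merges the blocks in pairs. The difficulty is that a merged pair may run out of work long before the others, and it cannot wait for free. We use such a pair to merge two other blocks.

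\begin{lemma}\label{lem:double}
For all $n\ge1$, $f(2n)\le f(n)+4$.
\end{lemma}

\begin{proof}
Group the $2n$ blocks into $n$ pairs, all of which are initially \emph{open}. A pair will be declared \emph{closed} only when its union is flat. A \emph{unit} is either a closed pair or a block of an open pair, so every unit is flat. As long as an open pair exists, choose the requests of the current step as follows.
\begin{enumerate}
\item In each open pair that has an empty block, one empty block raids the other block. The pair is closed after the step.
\item Match as many empty closed pairs as possible with distinct open pairs not treated by rule (1). If $(A,A')$ is matched with $(B,B')$, then $A$ raids $B$ and $A'$ raids $B'$. After the step, these two pairs are replaced by the closed pairs $(A,B)$ and $(A',B')$.
\item Every other idle processor passes.
\end{enumerate}
Rule (3) can always be applied. A member of a raided block addresses a raider. Any other processor concerned belongs to a closed pair or to a nonempty unit. Its unit then has another member, whose load is at most one.

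The procedure ends, because an open pair that is left alone eventually has an empty block. Its last step contains at most $2nb$ requests.

In every earlier step some open pair survives, so rule (2) matches all the empty closed pairs. Hence every empty unit takes part in an application of rule (1) or (2). Each application removes one open pair and involves at most $2b$ requests from empty units. Empty units therefore send at most $2nb$ requests before the last step, and at most $4nb$ in all.

Now consider a request sent before the last step by a member of a nonempty unit. The loads of this unit are at most one. Whether or not it is raided, the sender belongs to an empty unit in the next step, and sends another request then. So there are at most $4nb$ requests of this kind.

The total is at most $2nb+2nb+4nb$, that is, four requests per processor. We are left with $n$ flat blocks of size $2b$.
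\end{proof}

To merge more than two blocks, several blocks must be empty at the same time. We obtain them by flattening the least loaded part of the system.

\begin{lemma}\label{lem:multiply}
If $2\le a\le s+1$ and $(a-1)n\le n'<an$, then
\[
f(an)\le f(n')+f(n)+2 .
\]
\end{lemma}

\begin{proof}
Let $h=an-n'$, so that $1\le h\le n$. Set aside the $h$ blocks with the largest maximum loads. Let $L$ be the union of the other $n'$ blocks, and let $M$ be its maximum load.

In a first phase, which is skipped if $M=0$, we make $L$ flat using victims in $L$, and then let it run until it is empty. The maximum load of $L$ decreases in every step, so this phase has at most $M$ steps. The blocks set aside start with loads at least $M-1$. Their members can thus be idle only in the last step of the phase. Likewise, once $L$ is flat, it has no idle member before this last step. In that step the maximum load of $L$ is one, and all idle processors pass by addressing a member of $L$ of load one. The phase costs at most $f(n')n'b+anb$ requests, and the blocks set aside are still flat.

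In the next step, each block set aside is raided by $a-1$ blocks of $L$. There remain $n'-(a-1)h=a(n-h)$ empty blocks. Their members pass by addressing a raider, and we group these blocks $a$ at a time. This step costs at most $anb$ requests and leaves $n$ flat blocks of size $ab$. They can be merged with $f(n)\cdot anb$ further requests.
\end{proof}

\begin{lemma}\label{lem:cost}
If $m$ is smooth, then $f(m)\le20\log_2^2m$. If $m=a2^j$ with $1\le a\le s+1$ and $j\ge0$, then $f(m)\le6\log_2m$.
\end{lemma}

\begin{proof}
For $2\le a\le s+1$ we have $f(an)\le f(\lfloor a/2\rfloor n)+f(n)+6$. For even $a$ this follows from Lemma~\ref{lem:double}. For odd $a$, apply Lemma~\ref{lem:multiply} with $n'=(a-1)n$ and then Lemma~\ref{lem:double}. By induction on $a$,
\begin{equation}\label{eq:small}
f(an)\le f(n)+(f(n)+6)\log_2a .
\end{equation}
Call an integer \emph{simple} if it has the form $a2^j$ with $1\le a\le s+1$. Equation~\eqref{eq:small} with $n=1$, together with Lemma~\ref{lem:double}, gives $f(k)\le6\log_2k$ for every simple $k$. This is the second statement.

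Let $p\le s+1$ be an odd prime and let $n\ge1$. We claim that some simple $k$ satisfies
\[
\frac{p-1}{p}\,n\le k<\frac{p}{p-1}\,n .
\]
If $n\le p$, take $k=n$. Otherwise $y=(p-1)n/p$ is at least $(p+1)/2$. Choose $j\ge0$ with $(p+1)/2\le y/2^j<p+1$, and let $k=\lceil y/2^j\rceil2^j$. The first factor is either at most $p$ or equal to the even number $p+1$, so $k$ is simple. Moreover
\[
y\le k<y\Bigl(1+\frac2{p+1}\Bigr)\le y\Bigl(\frac p{p-1}\Bigr)^2=\frac p{p-1}\,n ,
\]
which proves the claim.

Set $n'=pk$ if $k<n$, and $n'=(p-1)k$ otherwise. In both cases $(p-1)n\le n'<pn$. With $\ell=\log_2(pn)\ge1$, equation~\eqref{eq:small} gives
\[
f(n')\le6\ell+(6\ell+6)\log_2p\le18\ell\log_2p .
\]
By Lemma~\ref{lem:multiply}, $f(pn)\le f(n)+20\log_2(pn)\log_2p$. This also holds for $p=2$, by Lemma~\ref{lem:double}. Summing over the prime factors of $m$, with multiplicity, proves the first statement.
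\end{proof}

\subsection{Bound on the makespan}

We now return to random victims. The next theorem implies Theorem~\ref{thm:main}(ii).

\begin{theorem}\label{thm:smooth}
Let $m$ be smooth. Set $g=1+6\log_2m$ if $m$ is a power of two or $m\le s+1$, and $g=1+20\log_2^2m$ otherwise. For any number of unit tasks and any initial repartition, some choice of victims achieves $X\le g$. With random victims,
\begin{itemize}
\item[(i)] $\displaystyle\proba{C_{\max}>\frac Wm+kg}\le(1-m^{-mg})^k$ for every integer $k\ge0$;
\item[(ii)] $\displaystyle\E[C_{\max}]\le\frac Wm+g\,m^{mg}$.
\end{itemize}
\end{theorem}

\begin{proof}
Once the platform is flat, requests can occur only in the last step of the schedule. By Lemma~\ref{lem:cost}, from every state there is thus a strategy that completes the schedule with at most $mg$ requests.

Divide the random execution into trials. Each trial fixes such a strategy for its initial state. It ends with the schedule, or after the first step in which a request deviates from the strategy. The number of requests in a step is determined before the victims are drawn, so a trial contains at most $mg$ requests in both cases. Each request has the prescribed victim with conditional probability $1/(m-1)$. Given the past, a trial therefore completes the schedule with probability at least $m^{-mg}$. This proves (i), and (ii) follows by summing over $k$.
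\end{proof}

\section{A lower bound for all platforms}
\label{sec:lower}

The constant in Theorem~\ref{thm:smooth} is exponentially large. We show that this cannot be avoided, because random stealing keeps a constant fraction of the processors well below the mean load for a very long time. In this section, tasks have unit length and $s$ is arbitrary.

\subsection{Potential function and expected variation}

Let $u_t=\frac1m\sum_iw_i(t)$ be the mean load. It is nonincreasing and $u_{t+1}\ge u_t-1$. A processor is \emph{low} if its load is at most $0.9u_t$, \emph{high} if its load exceeds $1.5u_t$, and \emph{medium} otherwise. Let $N_t$ be the number of low processors. Our potential is $2^{-N_t}$.

\begin{lemma}\label{lem:drift}
If $m\ge21$ and $u_t\ge6$, then
\[
\E[2^{-N_{t+1}}\mid\F_t]\le2^{-N_t}+r_t\,2^{-m/60}.
\]
\end{lemma}

\begin{proof}
Write $u$, $N$ and $r$ for the values at time $t$, and let $H$ be the number of high processors. Idle processors are low, so $r\le N$. Summing the loads gives $1.5H\le m$ and $0.9(m-N)+0.6H\le m$. Hence
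\begin{equation}\label{eq:high}
H\le\frac{2m}3\qquad\text{and}\qquad H\le\frac m6+\frac{3N}2 .
\end{equation}

An active low processor stays low, since $0.9u-1\le0.9(u-1)$. So does a thief that is not served. If a victim that is not high serves a request, every share is at most $0.75u\le0.9(u-1)$. This victim and its thieves are then low after the step. Let $Y$ be the number of requests sent to high processors, and let $Z$ be the number of medium processors that receive a request. We have shown that
\[
N_{t+1}\ge N-Y+Z .
\]
The lemma follows if $r=0$, so assume $r\ge1$.

Suppose first that $N\ge m/13$. By \eqref{eq:high}, each request goes to a high processor with probability $H/(m-1)\le0.7$. Therefore
\[
\E[2^{-N_{t+1}}\mid\F_t]\le2^{-N}1.7^{\,r}\le0.85^{\,m/13}\le2^{-m/60}.
\]

Suppose now that $N<m/13$, and reveal the requests one at a time. At each stage, the number $U$ of medium processors not yet addressed is at least $m-2N-H$. By \eqref{eq:high},
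\[
U-2H\ge m-2N-3H\ge\frac{m-13N}2\ge0 .
\]
The next request multiplies $2^{Y-Z}$ by a factor of conditional expectation $1+(H-U/2)/(m-1)\le1$. Hence $\E[2^{-N_{t+1}}\mid\F_t]\le2^{-N}$.
\end{proof}

\subsection{Bound on the makespan}

\begin{theorem}\label{thm:lower}
If $W$ unit tasks start on one processor, then with probability at least $1-3m2^{-m/240}$,
\[
C_{\max}\ge\frac Wm+\min\Bigl\{\frac1{120}\Bigl\lfloor\log_{20}\frac Wm\Bigr\rfloor,\;2^{m/240}\Bigr\}.
\]
\end{theorem}

\begin{proof}
The statement is trivial unless $m\ge21$ and $W\ge20m$. Let $T=m2^{m/240}$. Let $\sigma\le W$ be the first time at which $u_t<6$, or $N_t\le m/120$, or $R_t\ge T$. By Lemma~\ref{lem:drift}, the process $2^{-N_t}-2^{-m/60}R_t$ stopped at $\sigma$ is a supermartingale. Since $N_0=m-1$ and $R_\sigma\le T+m$,
\[
\proba{N_\sigma\le m/120}\le2^{m/120}\bigl(2^{1-m}+(T+m)2^{-m/60}\bigr)\le3m2^{-m/240}.
\]
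Outside this event there are two possibilities. Either $R\ge T$, and we are done, or $N_t>m/120$ at every time with $u_t\ge6$.

In the second case, consider a time $t$ with $u_t\ge20$, and the $\lfloor0.9u_t\rfloor+1$ steps starting at $t$. The mean load is positive at the start of each of them, so they all belong to the schedule. Every processor that is low at time $t$ is idle in at least one of them. They thus contain at least $m/120$ requests. After them, the mean load is at least $0.1u_t-1\ge u_t/20$. Starting from $u_0=W/m$, we can repeat this argument on $\lfloor\log_{20}(W/m)\rfloor$ disjoint intervals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Below, $c_1$ and $c_2$ are positive absolute constants. The first step contains $m-1$ requests, so $X\ge1/2$. This handles bounded values of $m$ or of $W/m$. Together with Theorem~\ref{thm:lower}, it gives
\begin{equation}\label{eq:late}
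\E[X]\ge c_1\min\bigl\{\ln\max(W/m,1),\,2^{m/240}\bigr\}.
\end{equation}

It remains to count the requests at the start of the schedule. If $a$ processors are active, the expected number of requests that they receive is $a(m-a)/(m-1)\le a$. So the expected number of active processors at time $t$ is at most $2^t$. Let $\ell=\min(W,m)$ and $k=\lfloor\log_2\ell\rfloor-1$. The expected work done in the first $k$ steps is less than $\ell/2$. With probability at least $1/2$ this work is less than $\ell$. In that case the schedule is unfinished at time $k$, and $R\ge km-m$. Using $X\ge1/2$ for small $\ell$, we get $\E[X]\ge c_2\ln\ell$.

Since $\ln W=\ln\ell+\ln\max(W/m,1)$, this bound and \eqref{eq:late} prove the claim.
\end{proof}

\section{Weighted independent tasks}
\label{sec:weighted}

With unknown processing times, equal loads no longer imply equal completion times. We show that powers of two still behave differently from other platforms. In this section $s=1$.

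We say that the tasks are \emph{in random order} if a given list of $n$ processing times in $\{1,\dots,P\}$ is assigned to them by a uniform permutation. The initial repartition, and the choice of the tasks to start or to give away, must not depend on the processing times of unstarted tasks. For the analysis, we reveal the processing time of a task when it starts and include it in the history. Independent and identically distributed processing times are in random order, conditionally on their multiset.

\subsection{Approximate deadlines}

Fix a stopping time $t_0$ at which $\nu\ge1$ tasks have not been started, and let $\mu\in[1,P]$ be their mean processing time. We now define
\[
d_i(t)=t+\mu w_i(t).
\]
Let $t_1<\dots<t_J$ be the steps from $t_0$ onwards that contain a request, and let $t_{J+1}=C_{\max}$. Let $A_j$ be the linear map that averages the coordinates of each thief served in step $t_j$ and of its victim. We write $\|\cdot\|$ for the maximum norm, which $A_j$ does not increase.

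\begin{lemma}\label{lem:track}
For tasks in random order, there is a random variable $\eta$ such that $\E[\eta\mid\F_{t_0}]\le8mP\sqrt\nu$ and
\[
\|d(t_1)-d(t_0)\|\le\eta,\qquad\|d(t_{j+1})-A_jd(t_j)\|\le\eta\quad(1\le j\le J).
\]
\end{lemma}

\begin{proof}
We condition on $\F_{t_0}$. Number the $\nu$ tasks by starting time, breaking ties by processor index. Let $p_k$ be the processing time of task $k$, let $i_k$ be its processor, and let $\mu_k$ be the mean of $p_k,\dots,p_\nu$. Define
\[
\Xi=\max_{i}\max_{K\le\nu}\Bigl|\sum_{k\le K}\mathbf 1_{i_k=i}\,(p_k-\mu)\Bigr| .
\]
Both $i_k$ and $\mu_k$ are determined before $p_k$ is revealed, and $p_k$ is uniform among the remaining processing times. So $\sum_{k\le K}\mathbf 1_{i_k=i}(p_k-\mu_k)$ is a martingale in $K$ with increments bounded by $P$. By Doob's $L^2$ inequality, its largest absolute value has expectation at most $2P\sqrt\nu$.

Furthermore, $\mu_k$ is the mean of a sample of size $\nu-k+1$ drawn without replacement. Hence $\E|\mu_k-\mu|\le P/\sqrt{\nu-k+1}$, and these terms sum to at most $2P\sqrt\nu$. Altogether,
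\[
\E[\Xi]\le(2m+2)P\sqrt\nu\le3mP\sqrt\nu .
\]

Consider an interval without requests. All processors work throughout. The change in $d_i$ is the sum of $p_k-\mu$ over the tasks that $i$ starts in the interval, up to an error of at most $P$ at each end for a task in progress. It is thus at most $2\Xi+2P$ in absolute value.

In step $t_j$, a victim of load $w$ and its thief both end with a load within one of $w/2$. Every other coordinate of $d$ changes by $1$ or $1-\mu$. Therefore $\|d(t_j+1)-A_jd(t_j)\|\le2P$. The lemma follows with $\eta=2\Xi+4P$.
\end{proof}

We also need a version of Lemma~\ref{lem:double} for real vectors. A \emph{move} replaces a smallest coordinate and one other coordinate by their average.

\begin{lemma}\label{lem:fluid}
If $m\ge2$ is a power of two, every vector of $\mathbb R^m$ can be made constant by a nonempty sequence of at most $m\log_2m$ moves.
\end{lemma}

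\begin{proof}
Suppose that the vector is constant on blocks of size $b<m$, and group the blocks into open pairs. While an open pair exists, look at a smallest coordinate. If it lies in an open pair, average the two blocks of this pair coordinate by coordinate, and close the pair. Otherwise it lies in a closed pair $(A,A')$. Take an open pair $(B,B')$, average $A$ with $B$ and $A'$ with $B'$, and form the closed pairs $(A,B)$ and $(A',B')$.

Averaging never lowers the minimum, so all these operations are moves. Each open pair is removed with at most $2b$ moves. The block size thus doubles after at most $m$ moves, and we repeat this $\log_2m$ times.
\end{proof}

\subsection{Bounds on the makespan}

\begin{theorem}\label{thm:weighted}
Let $s=1$, and consider $n\ge3$ tasks with processing times in $\{1,\dots,P\}$.
\begin{itemize}
\item[(i)] If $m$ is a power of two and the tasks are in random order, then for any initial repartition
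\[
\E[C_{\max}]\le\frac Wm+\frac{m-1}m\,P+32\ln P+C_m\ln\ln n ,
\]
where $C_m$ depends only on $m$.
\item[(ii)] If $m$ is not a power of two, and the tasks are in random order and start on one processor, then
\[
\E[C_{\max}]\ge\frac Wm+\frac1{4m}\log_2\frac{\sqrt n}{32mP}.
\]
\item[(iii)] Fix $m$ and a nonconstant law on $\{1,\dots,P\}$. Suppose that the processing times are independent with this law and that the tasks start on one processor. As $n\to\infty$, $\E[X]=\Theta(\log\log n)$ if $m$ is a power of two, and $\E[X]=\Theta(\log n)$ otherwise.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{(i)} We again divide the execution into trials. A trial starts at a time $t_0$ with $\nu$ unstarted tasks. Apply Lemma~\ref{lem:fluid} to $x^0=d(t_0)$. This gives vectors $x^0,\dots,x^L$, with $1\le L\le m\log_2m$ and $x^L$ constant. The trial ends at time $t_{\min(L,J)+1}$, so it contains at most $mL$ requests.

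For $1\le j\le\min(L,J)$, we prescribe the victims in step $t_j$ as follows. Sort $d(t_j)$ in increasing order. An idle processor $i$ comes first. Sort $x^{j-1}$ so that the smallest coordinate used by its next move comes first. If the other coordinate of this move has rank $\rho$, processor $i$ addresses the processor of rank $\rho$. All other idle processors address $i$, and fail.

Suppose that all prescriptions are followed. Then $A_j$ acts on $d(t_j)$ by averaging the coordinates of ranks $1$ and $\rho$. This is also true if the victim is idle, since these two coordinates are then equal. Neither averaging nor sorting increases distances in the maximum norm. By Lemma~\ref{lem:track} and induction, the sorted vectors $d(t_{j+1})$ and $x^j$ are within $(j+1)\eta$ of each other.

If $J\le L$, no task remains after the trial. Otherwise $d(t_{L+1})$ is within $(L+1)\eta$ of a constant vector, and its minimum is $t_{L+1}$. In both cases at most $2m(L+1)\eta$ tasks remain.

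Given $\F_{t_0}$, all prescriptions are followed with probability at least $q=m^{-m^2\log_2m}$. By Markov's inequality, $\eta>16mP\sqrt\nu/q$ has probability at most $q/2$. So there is a constant $B\ge2$, depending only on $m$, such that the trial leaves at most $BP\sqrt\nu$ tasks with probability at least $q/2$. If $\nu\ge\nu_0=(BP)^4$, this number is at most $\nu^{3/4}$.

We run trials until $\nu<\nu_0$. Since $\nu$ never increases, at most $1+\log_{4/3}\ln n$ successful trials are needed. The expected number of requests in all trials is therefore $O(\ln\ln n)$, with a constant depending only on $m$. At most $\nu_0+m$ unfinished tasks remain. By Lemma~\ref{lem:upper}, they add at most $\frac{m-1}mP+8\ln(\nu_0+m)+5$ to the expected overhead. This proves (i).

\emph{(ii)} Apply Lemma~\ref{lem:track} with $t_0=0$, so that $d(0)=\mu n e$ for a standard basis vector $e$. The coordinates of $A_J\cdots A_1e$ are multiples of $2^{-J}$ and sum to one. Since $m$ is not a power of two, two of them differ by at least $2^{-J}$. On the other hand, $d(C_{\max})$ is constant and lies within $(J+1)\eta$ of $A_J\cdots A_1d(0)$. Hence
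\[
n2^{-J}\le2(J+1)\eta\le2^{J+1}\eta .
\]
With probability at least $1/2$ we have $\eta\le16mP\sqrt n$, and then $4^J\ge\sqrt n/(32mP)$. We conclude with $X\ge J/m$.

\emph{(iii)} By (i), (ii) and Lemma~\ref{lem:upper}, it only remains to prove $\E[X]=\Omega(\log\log n)$. We use the Kolmogorov--Rogozin inequality \citep[Chapter~2]{Petrov}. It implies that a sum of $k$ independent variables with a fixed nonconstant law takes any given value with probability $O(k^{-1/2})$.

Take $t_0=0$. Let $M_j=\max_iw_i(t_j)$ for $j\le J$, and $M_j=0$ for $j>J$. Thus $M_1=n$. Suppose that $M_j=M\ge12$, and condition on the history up to the end of step $t_j$. Some processor $i$ then holds at least $M/2-2\ge M/3$ unstarted tasks.

If a processor is idle at this time, then $M_{j+1}\ge M/3\ge M^{1/4}$. Otherwise, the remaining processing times $T_1,\dots,T_m$ of the $m$ queues are conditionally independent. Fix $i'\ne i$. By the inequality above,
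\[
\proba{|T_i-T_{i'}|<PM^{1/4}}=O(M^{-1/4}).
\]
Outside this event, one of $i$ and $i'$ still has $PM^{1/4}$ units of work when the first processor becomes idle, and so it has at least $M^{1/4}$ tasks. In all cases, $M_{j+1}<M^{1/4}$ has conditional probability at most $KM^{-1/4}$, where $K$ depends only on the law and on $P$.

Let $a_j=n^{4^{1-j}}$. For a large enough constant $a_*\ge12$, the sum of $Ka_j^{-1/4}$ over the indices with $a_j\ge a_*$ is at most $1/2$. Consider the first index at which $M_j<a_j$. A union bound shows that, with probability at least $1/2$, we have $M_j\ge a_j$ whenever $a_j\ge a_*$. On this event $R\ge J\ge\log_4(\ln n/\ln a_*)$.
\end{proof}

\section{Concluding remarks}

The table gives the order of the expected overhead on a fixed platform when the workload tends to infinity and starts on one processor. The constants depend on $m$. In the last row the processing times are independent with a fixed, bounded, nonconstant integer law, on which the constants also depend. The previously known upper bound was logarithmic in every entry.

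\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & $m$ a power of two & other $m$\\ \hline
Unit tasks, standard steal & $\Theta(1)$ & $\Theta(\log W)$\\
Unit tasks, cooperative steal & $\Theta(1)$ & $\Theta(1)$\\
Weighted tasks, standard steal & $\Theta(\log\log n)$ & $\Theta(\log n)$\\ \hline
\end{tabular}
\end{center}
\medskip

These results do not favor powers of two for large machines in practice. By Theorem~\ref{thm:main}(iii), the overhead for unit tasks has order $\log W$ on every platform until $W$ is doubly exponential in $m$.

Two quantitative questions remain open. For the standard protocol on powers of two, and for the cooperative protocol, we have placed $\ln\sup_W\E[X]$ between $\Omega(m)$ and $O(m\log^2m)$ for large $m$, without finding its exact order. For platforms that are not smooth, we do not know whether $\E[X]\ge c\ln W$ holds with an absolute constant for all $W$. Beyond the doubly exponential range, our constant is of order $1/m$.

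\begin{thebibliography}{99}

\bibitem[Arora et~al.(2001)]{ABP}
N.~S. Arora, R.~D. Blumofe and C.~G. Plaxton.
Thread scheduling for multiprogrammed multiprocessors.
\emph{Theory of Computing Systems} 34:115--144, 2001.

\bibitem[Bast(2000)]{Bast}
H.~Bast.
On scheduling parallel tasks at twilight.
\emph{Theory of Computing Systems} 33:489--563, 2000.

\bibitem[Blumofe and Leiserson(1999)]{BL}
R.~D. Blumofe and C.~E. Leiserson.
Scheduling multithreaded computations by work stealing.
\emph{Journal of the ACM} 46:720--748, 1999.

\bibitem[Chatterjee et~al.(2022)]{CDSZ}
S.~Chatterjee, P.~Diaconis, A.~Sly and L.~Zhang.
A phase transition for repeated averages.
\emph{Annals of Probability} 50, 2022. arXiv:1911.02756.

\bibitem[Cybenko(1989)]{Cybenko}
G.~Cybenko.
Dynamic load balancing for distributed memory multiprocessors.
\emph{Journal of Parallel and Distributed Computing} 7:279--301, 1989.

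\bibitem[Gast et~al.(2018)]{Latency}
N.~Gast, M.~Khatiri, D.~Trystram and F.~Wagner.
A new analysis of work stealing with latency.
arXiv:1805.00857, 2018.

\bibitem[Graham(1969)]{Graham}
R.~L. Graham.
Bounds on multiprocessing timing anomalies.
\emph{SIAM Journal on Applied Mathematics} 17:416--429, 1969.

\bibitem[Krapivsky and Plakhov(2025)]{KP}
P.~L. Krapivsky and A.~Yu. Plakhov.
Finite-time consensus in a compromise process.
arXiv:2509.01024, 2025.

\bibitem[Liu et~al.(2017)]{Liu}
Y.~Liu, B.~Li, B.~D.~O. Anderson and G.~Shi.
Clique gossiping.
arXiv:1706.02540, 2017.

\bibitem[Petrov(1995)]{Petrov}
V.~V. Petrov.
\emph{Limit Theorems of Probability Theory}.
Oxford University Press, 1995.

\bibitem[Sanders(1994)]{Sanders}
P.~Sanders.
Analysis of random polling dynamic load balancing.
Technical report, University of Karlsruhe, 1994.

\bibitem[Shi et~al.(2016)]{Shi}
G.~Shi, B.~Li, M.~Johansson and K.~H. Johansson.
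Finite-time convergent gossiping.
\emph{IEEE/ACM Transactions on Networking} 24, 2016. arXiv:1206.0992.

\bibitem[Tchiboukdjian et~al.(2010)]{ISAAC}
M.~Tchiboukdjian, N.~Gast, D.~Trystram, J.-L. Roch and J.~Bernard.
A tighter analysis of work stealing.
In \emph{Proceedings of ISAAC}, 2010.

\bibitem[Tchiboukdjian et~al.(2013)]{TGT}
M.~Tchiboukdjian, N.~Gast and D.~Trystram.
Decentralized list scheduling.
\emph{Annals of Operations Research} 207, 2013. arXiv:1107.3734.

\end{thebibliography}

\end{document}
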